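# Sharp Round Bounds for Merging Algorithms on Vertex-Transitive Graphs in MapReduce

Claude

*Autonomous unpublished manuscript*

## Abstract

MapReduce algorithms for connectivity typically grow connected pieces of the input. Im and Moseley studied algorithms that store a path in one unit of memory, merge paths that touch, and route each path without regard to the others. They showed that such algorithms need $\Omega(\log n)$ rounds on a cycle. We ask exactly how fast the pieces can grow, and how this depends on the graph.

We answer the question for vertex-transitive graphs, with connected subgraphs in place of paths. Assume polynomially many machines, memory $n^{\Omega(1)}$ per machine, and total memory $n^{1+\Omega(1)}$. The number of rounds needed to merge the graph into one piece is an explicit integral of its volume growth, up to a factor $1\pm\delta$, an additive constant, and a factor $n^{\pm\delta}$ in the memory. This determines the leading constant on cycles and tori. Outside a discrete set of parameter ratios, it also does so on hypercubes and bounded-degree vertex-transitive expanders, where the order is $\log\log n$. The lower bound survives a broadcast of as many bits of advice as a machine has units of memory. All results concern this restricted class of algorithms.

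## 1 Introduction

A MapReduce computation runs on $M$ machines, each with memory $s$, and its cost is the number of communication rounds. In the model of Karloff, Suri and Vassilvitskii [12], $M=s=n^{1-\epsilon}$. Connectivity of sparse graphs is a basic difficulty in this setting. Even telling one cycle from two is conjectured to need $\Omega(\log n)$ rounds. A super-constant lower bound for all algorithms with polynomially many machines would separate $\mathsf{NC}^1$ from $\mathsf P$ [13], so unconditional bounds of this strength concern restricted algorithms.

Im and Moseley [10] proposed a natural restriction. A machine stores paths at unit cost, merges those that touch, and routes each resulting path using only that path and its history. They proved that on a randomly labeled cycle, paths grow by a factor of at most about $1024/\epsilon$ per round. Pointer jumping achieves a factor of $2$. What is the true rate? The same restriction makes sense on any graph once paths are replaced by connected subgraphs. What property of the graph then sets the number of rounds?

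**Previous Work:** The proof in [10] gives $(\epsilon/2)\log_{1024/\epsilon}n$ rounds. It assumes that an algorithm can answer only after building a path of length $n/2$.

The other closely related work is by Beame, Koutris and Suciu [4]. For tree-like queries in their tuple-based model with space exponent $\varepsilon$, they prove nearly matching bounds with growth factor $2\lfloor1/(1-\varepsilon)\rfloor$ per round. They deduce an $\Omega(\log M)$ bound for computing connected components. The form of our growth factor is theirs. Their tuples are not compressed, so their factor does not increase as the computation proceeds. They also allow arbitrary first-round messages, which makes the models incomparable. Jacob, Lieber and Sitchinava [11] prove a logarithmic bound for a related game.

For graphs of diameter $D$, there are algorithms using $O(\log D)$ rounds with polynomially superlinear total memory [2], and $O(\log D+\log\log n)$ rounds with linear total memory [6, 8]. On expanders, $O(\log\log n)$ rounds suffice [3]. The $\Omega(\log D)$ bounds in [6, 8] assume the cycle conjecture and concern worst-case graphs. We know of no earlier result giving the leading constant in the model of [10], or a tight bound for each graph in a class such as ours.

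**Results:** A *merging algorithm* stores connected subgraphs, called records, at unit cost. It processes each cluster of touching records on a machine separately. It *assembles* the graph if some cluster contains every vertex, and it fails if a machine's memory overflows. Section 3.1 gives the details. The class contains the algorithms of [10].

Let $G$ be a connected vertex-transitive graph on $n$ vertices, and let $V(r)$ be the size of a ball of radius $r$. For $Ms\ge n$, define

$$
j_s(r)=\left\lfloor\frac{\ln M}{\ln\big(n/(sV(r))\big)}\right\rfloor,
\qquad
\Phi(s)=\int_1^\infty\frac{dr}{r\,\ln(2j_s(r))}.
$$

When $sV(r)\ge n$, we set $j_s(r)=\infty$ and the integrand is zero. Fix $\delta\in(0,1)$. The constant $C$ below depends only on $\delta$.

**Theorem 1.1.** *Let $Ms\ge n$ and $M\le n^{1/\delta}$. Run any randomized merging algorithm on $G$, with uniformly random IDs, for at most $(1-\delta)\Phi(sn^\delta)-C$ rounds. With probability $1-O(\log n/n)$, either a machine overflows or every cluster has $O(n^{1-\delta}\log n)$ vertices. This holds even if all machines are first told the same $s$ bits of advice, chosen with full knowledge of the input.*

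**Theorem 1.2.** *Let $Ms\ge n^{1+\delta}$, $s\ge n^\delta$ and $M\le n^{1/\delta}$. There is a randomized merging algorithm without advice, depending on $G$ only through $V$, that assembles $G$ within $(1+\delta)\Phi(sn^{-\delta})+C$ rounds. It succeeds with probability $1-o(1)$ for every assignment of IDs.*

The advice covers global counts, adaptively chosen hash functions, and any other broadcasts of total length $s$. In many cases the two bounds meet.

**Corollary 1.3.** *Let $M=n^\mu$ and $s=n^\sigma$ for constants with $0<\sigma<1<\mu+\sigma$, and put*

$$
c(\mu,\sigma)=\int_0^{1-\sigma}\frac{dx}{\log_2(2\lfloor\mu/x\rfloor)}.
$$

*For merging algorithms that succeed with probability $2/3$, the optimal number of rounds is $1+o(1)$ times:*

1. *$\frac1d\,c(\mu,\sigma)\log_2n$, to assemble a torus $\mathbb Z_m^d$ with $d$ fixed, including the cycle;*
2. *$\ln\ln n/\ln(2\lfloor\mu/(1-\sigma)\rfloor)$, to assemble a vertex-transitive graph of degree and diameter $O(\log n)$, provided $\mu/(1-\sigma)$ is not an integer;*
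3. *$c(\mu,\sigma)\log_2n$, to distinguish one $n$-cycle from two $n/2$-cycles without advice, when the answer is an arbitrary function of everything machine 1 has received.*

For $M=s=n^{3/4}$, the cycle takes about $0.071\log_2n$ rounds. The lower bound of [10] is about $0.010\log_2n$, and doubling path lengths until the pieces fit on one machine takes $0.25\log_2n$. As $\mu+\sigma$ decreases to $1$, the leading term tends to

$$
\log_2\frac ns\cdot\sum_{j\ge1}\frac1{j(j+1)\log_2(2j)}\approx0.678\,\log_2\frac ns .
$$

Part 3 shows that the long-path assumption of [10] is unnecessary when a designated machine gives the answer. The slack $n^{\pm\delta}$ can matter when $j_s(r)$ stays near a jump over many scales. In particular, we do not determine the constant in the case excluded from part 2.

**Overview of our Analysis:** When pieces have radius $r$, a machine can see a fraction $p\approx sV(r)/n$ of the graph. Some machine can therefore collect $j$ independently routed pieces as long as $Mp^j\ge1$. Two pieces sharing a vertex can agree on a destination, so chains of $2j$ pieces are possible. This suggests the formula for $\Phi$.

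The lower bound faces two obstacles. First, a piece learns something when a neighboring piece *fails* to arrive, so its route depends on IDs outside it. Such silence can matter: on an exclusive-write PRAM it allows OR to be computed faster than by doubling [7]. The trimmed margins in [10] account for this effect at the cost of a constant factor in length per round, which we cannot afford. Second, chains longer than $2j$ can occur in every round, although rarely.

Our Growth Lemma handles both obstacles on a line of independent variables. It shows that over $\tau$ rounds they cost only a factor $O(\tau)$ in length, beyond $(2j)^\tau$. To apply it to $G$, we take the variables to be the IDs in concentric annuli.

## 2 Preliminaries

The vertices carry distinct IDs from $[n]$. The algorithm may know $G$ up to isomorphism. Distances and diameters are measured in $G$, and $B(v,r)$ is the ball of radius $r$ around $v$. Edges may be oriented, provided the orientation-preserving automorphisms are transitive. Distances ignore orientations.

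In each round a machine receives records, performs unbounded computation, and sends records for the next round. It keeps a record by sending it to itself. It *overflows* if it receives more than $s$ records in one round. All machines share a random string independent of the input.

We take $n$ sufficiently large. In the proofs of the two theorems, hidden constants depend only on $\delta$. We use the standard Chernoff bounds, which also hold for sampling without replacement [9].

## 3 Lower Bound

### 3.1 Restrictions on the Algorithms

A *record* is a nonempty set of vertices, given by their IDs, that induces a connected subgraph. It carries an arbitrary annotation. Two records *touch* if they share a vertex or contain adjacent vertices. The *clusters* of a machine are the connected components of its records under touching.

> **Summary of the Restrictions**
>
> 1. Machines store and send only records. Each costs one unit of memory.
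> 2. The records of round 1 are issued by the vertices. A vertex sees the labeled subgraph induced by its closed neighborhood, and issues records inside that neighborhood.
> 3. Later records are issued by clusters, and lie inside the issuing cluster. These records and their destinations may depend on the round, the machine, the cluster's records, and the labeled subgraph induced by the cluster.
> 4. All rules may also read the random string and the advice, if any. The advice is an arbitrary function of the input and the random string.

An algorithm of [10] is the special case that starts from single vertices, forwards whole clusters, and uses the history as the annotation.

### 3.2 Analysis

We first fix a schedule. Let $j^*=\lceil2/\delta^2\rceil$ and $e_0=\lceil6/\delta\rceil$. Choose an integer $\tau\ge1$ with $\log_2(20\tau(1+e_0\tau))\le\delta\tau$, and set

$$
k=48\tau(1+e_0\tau)(2j^*)^\tau,\qquad K=2^{\tau+4}k,\qquad w_0=2 .
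$$

Divide the rounds into epochs $i=0,1,\dots$ of $\tau$ rounds each. We continue as long as

$$
V(Kw_i)<n^{1-\delta}/s, \tag{1}
$$

defining

$$
j_i=\min\{j^*,\,j_{sn^\delta}(Kw_i)\},\qquad c_i=4(1+e_0\tau)(2j_i)^\tau,\qquad w_{i+1}=5\tau c_iw_i .
$$

Let $T=O(\log n)$ be the total number of rounds in these epochs.

Since $j_{sn^\delta}$ is nondecreasing, the range $[Kw_i,Kw_{i+1}]$ contributes at most $\ln(5\tau c_i)/\ln(2j_i)\le(1+\delta)\tau$ to $\Phi(sn^\delta)$. The range $[1,2K]$ contributes $O(1)$, and the integrand vanishes beyond the last range. Hence

$$
T\ge(1-\delta)\Phi(sn^\delta)-C. \tag{2}
$$

Put $\rho_1=2$ and $\Delta_0=0$. For a round $t$ in epoch $i$, define

$$
D_t=2c_iw_i,\qquad \rho_{t+1}=\rho_t+2D_t,\qquad \Delta_t=2\Delta_{t-1}+4kw_i .
$$

By induction, $\rho_t\le w_i$ in the first round of epoch $i$, and throughout the epoch

$$
\rho_{t+1}\le w_{i+1}\le kw_i,\qquad \Delta_t\le Kw_i/2. \tag{3}
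$$

For the last bound, note that $\Delta$ enters the epoch with value at most $kw_i$, and $\Delta+4kw_i$ doubles in each round.

A cluster in round $t$ is *short* if its diameter is at most $D_t$, and *long* otherwise. The *censored run* follows the algorithm, except that long clusters issue nothing and memory limits are ignored. A vertex is a *defect* of round $t$ if it lies in a long cluster in that round of the censored run. A set of vertices is *$t$-separated* if its pairwise distances exceed $\Delta_t$.

Let $s^*=\lceil s\ln^2n\rceil$. Round $t$ of epoch $i$ is *crowded* if, in that round of the censored run, one machine holds a record inside each of $s^*$ balls of radius $kw_i$ with $t$-separated centers. Our main lemma is the following.

**Lemma 3.1.** *Fix the random string and the value of the advice, and let the IDs be uniformly random. Let $t\le T$ and $0\le b\le s$. The probability that none of the rounds $1,\dots,t$ is crowded, and round $t$ has a $t$-separated set of $b+1$ defects, is at most $n^{-(b+1)}$.*

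#### 3.2.1 Locality of the Censored Run

The next two lemmas play the role of the Local Invariance Lemma of [10]. The random string and the advice remain fixed.

**Lemma 3.2.** *In round $t$ of the censored run, the records containing $z$ at any given machine depend only on the labeled subgraph induced by $B(z,\rho_t)$.*

*Proof.* For $t=1$ this follows from Restriction 2. A record containing $z$ in round $t+1$ is issued by a short cluster containing $z$. By induction, $B(z,\rho_t+2D_t)$ determines all round-$t$ records meeting $B(z,2D_t)$. It therefore determines, on each machine, whether the cluster of $z$ lies inside $B(z,D_t)$. If so, it also determines that cluster and whether it is short. ∎

Let $Z_t$ be the set of vertices within distance $\rho_t$ of a defect of a round before $t$.

**Lemma 3.3.** *If $z\notin Z_t$, each machine holds the same records containing $z$ in round $t$ of the true and censored runs. If $z\notin Z_{t+1}$, the round-$t$ clusters containing $z$ are short and are the same in both runs.*

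*Proof.* The first claim holds for $t=1$. Assume it for $t$, and let $z\notin Z_{t+1}$. Then $z$ is not a defect of round $t$, and $B(z,2D_t)$ avoids $Z_t$. So a censored cluster containing $z$ is short, and its vertices and their neighbors avoid $Z_t$. The records in or touching it are thus the same in both runs. This proves the second claim, which implies the first for $t+1$. ∎

#### 3.2.2 The Growth Lemma

This section is independent of the graph. Let $X=(X_1,\dots,X_k)$ have independent coordinates with finite supports. For an interval $I\subseteq[k]$, write $X_I$ for the restriction to $I$ and $|I|$ for its number of elements.

In each step $u=0,\dots,u^*$, each of $M$ machines $m$ holds a set $\mathcal L_u(m)$ of *items*, determined by $X$. Every item has a *shadow*, which is an interval in $[k]$. The *groups* of a machine are the connected components of its items under intersection of shadows. The shadow of a group is the union of its items' shadows. We assume the following.

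- **(G1)** In step 0, shadows have length at most 4, and the items at $m$ with shadow $I$ are determined by $X_I$.
- **(G2)** The items of step $u+1$ are sent by the groups of step $u$. What a group sends, and where, depends only on the group, its machine and $u$. The shadows of these items lie inside the group's shadow.
- **(G3)** $\Pr[\mathcal L_u(m)\ne\emptyset]\le p$ for all $u$ and $m$.

**Lemma 3.4 (Growth Lemma).** *Suppose $p\le\theta\le1$ and $Mp^{j+1}\le\theta$ for an integer $j\ge1$. Let $W_u=4(2j)^u$. For every integer $e\ge0$, the probability that some group in step $u$ has a shadow longer than $W_{u+1}(1+e(u+1))$ is $O(\theta^{e+1})$. The hidden constant depends only on $k,u,j,e$.*

The presence of an item may depend on variables outside its shadow. We replace it by events that are exactly local and nearly as rare. Marking events whose conditional probability has become large is a device familiar from Beck's work on the local lemma [5].

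*Proof.* For each step $u$, machine $m$ and interval $I$, we construct an event "$I$ is *flagged* at $m$" that is determined by $X_I$. An interval $J$ is *sealed* at $m$ if every interval flagged at $m$ that meets $J$ lies inside $J$. We maintain four properties.

- **(a)** $I$ is flagged at a given machine with probability $O(p)$.
- **(b)** For every $e\ge0$, if $|I|>W_u(1+eu)$, then $I$ is flagged at some machine with probability $O(\theta^{e+1})$.
- **(c)** The shadow of each item at $m$ lies inside an interval flagged at $m$.
- **(d)** If $J$ is sealed at $m$ under two outcomes $x,y$ with $x_J=y_J$, then $m$ has the same items with shadows inside $J$ under both.

In step 0, flag $I$ at $m$ when $m$ holds an item with shadow $I$. The properties follow from (G1) and (G3). Now suppose they hold in step $u$.

*Hulls.* Call $I$ *suspected* at $m$ if, for some subinterval $I'\subseteq I$,

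$$
\Pr[\,I\text{ is flagged at }m\mid X_{I'}\,]\ge\frac1{2k^2}.
$$

This event is determined by $X_I$, and every flagged interval is suspected. By Markov's inequality and a union bound over $I'$, properties (a) and (b) also hold for suspected intervals, with constants larger by a factor $2k^4$. For (b), apply Markov's inequality to the conditional probability that $I$ is flagged at some machine.

Call $J$ *spanned* at $m$ if it is the union of a family of suspected intervals that is connected under intersection. This is determined by $X_J$. A *hull* is a maximal spanned interval. Hulls are disjoint and sealed. By (c), the shadow of each group lies in a hull.

If $H$ is a hull of $m$ under $x$, then

$$
\Pr[\,H\text{ is sealed at }m\mid X_H=x_H\,]\ge\tfrac12. \tag{4}
$$

Indeed, an interval $I$ that meets $H$ without lying inside it is not suspected under $x$. By independence, its probability of being flagged given $x_H$ equals its probability given $x_{I\cap H}$, which is below $1/(2k^2)$. There are at most $k^2$ such intervals.

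*Length of spanned intervals.* We claim that

$$
|J|>W_{u+1}(1+e(u+1))\ \Longrightarrow\ \Pr[J\text{ is spanned at some machine}]=O(\theta^{e+1}). \tag{5}
$$

If $J$ is spanned at $m$, take a shortest chain $I_1,\dots,I_q$ of suspected subintervals, with consecutive ones intersecting, from one end of $J$ to the other. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. There are $O(1)$ possible chains, so we fix one.

Let $e_i\ge0$ be the least integer with $|I_i|\le W_u(1+e_iu)$. When $u=0$, intervals longer than $W_0$ are never suspected, so we may assume every $e_i=0$. Each $I_i$ is suspected at some machine with probability $O(\theta^{e_i})$. By independence, the whole chain is suspected at a common machine with probability

$$
O\Big(\min\Big\{\theta^{\sum_{i\text{ odd}}e_i},\ \theta^{\sum_{i\text{ even}}e_i},\ Mp^{\lceil q/2\rceil}\Big\}\Big).
$$

This is $O(\theta^{e+1})$ unless both sums are at most $e$ and $q\le2(j+e)$. In that remaining case,

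$$
|J|\le W_u(2j+2e+2eu)\le W_{u+1}(1+e(u+1)).
$$

This proves (5), and with it the conclusion of the lemma for step $u$.

*Flags for step $u+1$.* Suppose $u<u^*$. Call $H$ *promising* for $m'$ if $\Pr[\mathcal L_{u+1}(m')\ne\emptyset\mid X_H]\ge1/2$. Flag $J$ at $m'$ if $J$ is spanned at some machine in step $u$ and contains an interval promising for $m'$. This is determined by $X_J$. By (G3) and Markov's inequality, its probability is at most $2k^2p$, which gives (a). Property (b) follows from (5).

For (c), suppose that under $x$ an item is sent to $m'$ by a group inside a hull $H$ of $m$. Properties (c) and (d) of step $u$ imply:

> $(*)$ The same group exists, and sends the same item, under every $y$ such that $y_H=x_H$ and $H$ is sealed at $m$.

By (4), $H$ is therefore promising for $m'$. So $H$ is flagged at $m'$, and it contains the item's shadow.

For (d), let $J$ be sealed at $m'$ under $x$ and $y$, with $x_J=y_J$. Take an item at $m'$ under $x$ with shadow inside $J$, and let $m$ and $H$ be as above. Since $H$ is flagged at $m'$ and meets $J$, we have $H\subseteq J$. Thus under $y$ too, $H$ is spanned at $m$ and promising for $m'$.

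Let $H'\supseteq H$ be the hull of $m$ under $y$. It is flagged at $m'$ under $y$, so $H'\subseteq J$. Hence $H'$ is also spanned at $m$ under $x$, and maximality gives $H'=H$. So $H$ is sealed at $m$ under $y$, and by $(*)$ the item is present under $y$. Exchanging $x$ and $y$ completes the proof. ∎

#### 3.2.3 Constructing a Random Lower Bound Instance

The IDs in a random permutation are not independent. We obtain independence by fixing blocks of IDs and randomizing only their placement, adapting the permutation tree of [10].

Fix a round $t$ in epoch $i$, and write $w=w_i$. Let $v_1,\dots,v_N$ be a maximal $t$-separated set. The balls $B(v_a,kw)$ are disjoint. By maximality, (1) and (3),

$$
N\ge n/V(Kw)>sn^\delta. \tag{6}
$$

Choose automorphisms $\phi_a$ with $\phi_a(v_1)=v_a$, taking $\phi_1$ to be the identity. For $\ell\in[k]$, define the annulus

$$
A_\ell=\{z:(\ell-1)w\le d(v_1,z)<\ell w\}.
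$$

Draw a uniform labeling $x^0$ and independent uniform permutations $\pi_1,\dots,\pi_k$ of $[N]$. For $z\in A_\ell$, give $\phi_a(z)$ the ID $x^0(\phi_{\pi_\ell(a)}(z))$. Leave all other IDs unchanged. The resulting labeling is uniform.

Conditioned on $x^0$, the labeled annuli around $v_a$ are determined by the *row* $(\pi_1(a),\dots,\pi_k(a))$, in the same way for every $a$. Each row is uniform in $[N]^k$, so its coordinates are independent. The following lemma is proved in the appendix.

**Lemma 3.5.** *If $Q\subseteq[N]^k$ has density at least $100ks^*/N$, then at least $s^*$ rows lie in $Q$, except with probability $(k+1)\exp(-s^*)$.*

#### 3.2.4 Main Analysis

**Proof of Lemma 3.1.** Fix a $t$-separated set $v_1,\dots,v_{b+1}$. It suffices to bound by $n^{-2(b+1)}$ the probability that these vertices are all defects of round $t$ and no round up to $t$ is crowded. Extend the set to a maximal one, generate the IDs as above, and condition on $x^0$. Write $w,c,j,D$ for $w_i,c_i,j_i,D_t$.

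Number the rounds of the epoch, up to round $t$, as steps $u=0,\dots,u^*$, where $u^*<\tau$. Put $R_u=3(\tau-u)D$. Let $\mathcal L_u(m)$ consist of the records inside $B(v_1,R_u)$ that $m$ holds in that round of the censored run, each together with the positions of its IDs in $G$. Since $R_0+w_{i+1}=11\tau cw<kw$, Lemma 3.2 shows that these sets are determined by the first row $X$.

The annuli that a record meets form an interval. Its shadow is that interval extended by one index on each side, within $[k]$. Touching records have intersecting shadows.

In step 0, a record has diameter at most $w$, so it meets at most two annuli. By Lemma 3.2, its presence depends only on IDs within distance $w$ of it. This gives (G1).

For (G2), we claim that the short clusters of $m$ meeting $B(v_1,R_{u+1})$ are exactly the short clusters of $\mathcal L_u(m)$ meeting that ball. Every record in the epoch has diameter at most $D$. So a cluster of either kind, and every record touching it, lies within distance $R_{u+1}+2D+1\le R_u$ of $v_1$. This proves the claim. Each such cluster lies in a single group, and (G2) follows from Restriction 3.

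Let $p=100ks^*/N$. Suppose first that (G3) fails for some $u$ and $m$. Apply Lemma 3.5 to the set of rows for which $\mathcal L_u(m)\ne\emptyset$. The corresponding round is crowded except with probability $(k+1)\exp(-s^*)\le n^{-2(b+1)}$, and we are done.

Now suppose (G3) holds. Put $\theta=n^{-\delta/2}$ and $\beta=sn^\delta V(Kw)/n<1$. By (6), $p\le\beta\theta$. We also have $Mp^{j+1}\le\theta$, because either $j=j_{sn^\delta}(Kw)$ and $M\beta^{j+1}<1$, or $j=j^*$ and $M\theta^j\le1$. So Lemma 3.4 applies.

If $v_1$ is a defect, a cluster containing it leaves $B(v_1,cw)$. Follow a chain of touching records from $v_1$ up to the first one that leaves this ball. All these records lie inside $B(v_1,3D)$, so they belong to one group. Its shadow has length greater than

$$
c\ge W_{u^*+1}(1+e_0(u^*+1)).
$$

By Lemma 3.4, the rows producing such a group form a set $Q$ of density $O(\theta^{e_0+1})=O(n^{-3})$.

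In the same way, $v_a$ can be a defect only if row $a$ lies in $Q$. For $a\le b+1$, given the earlier rows, row $a$ is uniform on a product of sets of size at least $N/2$. It therefore lies in $Q$ with conditional probability at most $2^kO(n^{-3})\le n^{-2}$. Multiplying these bounds proves the lemma. ∎

**Proof of Theorem 1.1.** By (2), we may assume the algorithm runs for $T$ rounds, sending nothing after it stops. Fix the random string, and let the advice have $b\le s$ bits. Take a union bound in Lemma 3.1 over the $2^b$ advice values and the $T$ rounds. With probability $1-O(\log n/n)$, none of those events occurs. Assume this, fix the advice actually given, and suppose the true run does not overflow.

We show by induction that no round is crowded. Let $t$ lie in epoch $i$, and suppose no earlier round is crowded. For each $t'<t$, a maximal $t'$-separated set of defects of round $t'$ has at most $b$ elements. So $Z_t$ is covered by $bT$ balls of radius $\Delta_{t-1}+kw_i$.

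Suppose round $t$ is crowded. By the definition of $\Delta_t$, each covering ball meets at most one of the $s^*$ witnessing balls. By Lemma 3.3, the crowded machine then holds at least $s^*-bT>s$ records in the true run, a contradiction.

Thus no round is crowded, and by (1) and (3),

$$
|Z_{T+1}|\le bT\cdot V(\Delta_T+\rho_{T+1})\le Tn^{1-\delta}.
$$

By Lemma 3.3, every cluster of the true run either lies in $Z_{T+1}$ or is short. A short cluster has at most $V(D_T)\le n^{1-\delta}$ vertices. ∎

## 4 Upper Bound

We now prove Theorem 1.2. The algorithm combines HyperCube routing [1, 4] with randomly sampled landmarks, as in [2, 14]. Put $s'=sn^{-\delta}$ and $\lambda=\lceil n^{\delta/(4j^*)}\rceil$. Choose $\gamma\in(0,1/8]$ with $1+\log_2(1-2\gamma)\ge1/(1+\delta)$.

### 4.1 The Algorithm

Give each ID an independent uniform rank in $[0,1]$. Let $\Lambda_R$ be the set of vertices of rank at most $\lambda/V(R)$. These sets shrink as $R$ grows. With high probability, the following hold for every integer $1\le R\le2j^*n$:

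- $|\Lambda_R|\le2\lambda n/V(R)$;
- every ball of radius $R$ contains at most $2\lambda$ vertices of $\Lambda_R$;
- every ball with at least $V(R)/\sqrt\lambda$ vertices meets $\Lambda_R$.

The algorithm is in *state $R$* if each $a\in\Lambda_R$ has at most $(2\lambda)^{2j^*}$ records tagged $a$, all containing $a$, whose union contains $B(a,R)$. A machine that receives them all holds them in one cluster and can extract $B(a,R)$. The closed neighborhoods give state 1.

**Combining.** Given $O(n^{1+\delta/2})$ records, each containing its tag, we can form the union for each tag in $O(1)$ rounds. Give each record a random string of $O(1)$ digits in base $\lambda$, long enough that all strings are distinct with high probability. In each round, delete the last digit and unite the records with equal tag and string at a random machine. Each union involves at most $\lambda$ records. With high probability, the load is $O(\lambda(n^{1+\delta/2}/M+\lambda))=o(s)$.

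**Finishing.** As soon as $sV(R)\ge n^{1+\delta/2}$, we combine and send the resulting $|\Lambda_R|=o(s)$ records to machine 1. They cover $G$, so $G$ is assembled.

Until then, $1\le j_{s'}(R)\le j^*$. Call $R$ *good* if $V(R)\le\sqrt\lambda\,V(\gamma R)$, and *bad* otherwise. At a good radius, every vertex is within distance $\lfloor\gamma R\rfloor$ of $\Lambda_R$. We take a fast step at good radii and a slow step at bad ones.

**Fast step.** Let $j=j_{s'}(R)$, $g=\lfloor\gamma R\rfloor$ and $R'=2j(R-2g)$. Put $H=\lfloor M^{1/j}\rfloor\ge n/(2s'V(R))$. Index machines by $[H]^j$, and choose a fresh random function $h$ from IDs to $[H]$. Send each record tagged $a$ to all machines having some coordinate equal to $h(a)$. With high probability, a machine receives $O(\lambda s')$ tags, and hence $O(\lambda^{2j^*+1}s')=o(s)$ records.

Consider each sequence $z_0,\dots,z_{2j-1}$ in $\Lambda_R$ with $z_0\in\Lambda_{R'}$ and consecutive distances at most $R$. Machine $(h(z_1),h(z_3),\dots,h(z_{2j-1}))$ holds the balls $B(z_i,R)$ for odd $i$ in one cluster, so it can recognize the sequence. It issues their union with tag $z_0$. Each tag gets at most $(2\lambda)^{2j}$ records.

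These records cover $B(z_0,R')$. To see this for a vertex $y$ of that ball, divide a shortest path from $z_0$ to $y$ into $2j$ parts of length at most $R-2g$. Move each interior division point by at most $g$ to a vertex of $\Lambda_R$. This gives a valid sequence with $y\in B(z_{2j-1},R)$. So one round takes us to state $R'$.

**Slow step.** The algorithm keeps a copy of the records from the most recent good state $\ell$, with each tag stored at a random machine. Call these tags *centers*. Before the first good state, take $\ell=1$, with every vertex a center that stores its closed neighborhood. In both cases, every vertex is within distance $g=\lfloor\gamma\ell\rfloor$ of a center. The copy costs $O((n/M+\lambda)\lambda^{2j^*})=o(s)$ memory per machine.

First combine the current records to obtain the balls $B(a,R)$. Send $B(a,R)$ to the machine of every center $z$ that it contains. Each center receives at most $2\lambda$ balls, so the load is $o(s)$. Issue $B(a,R)\cup B(z,\ell)$ with tag $a$, and combine again.

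The result contains $B(a,R')$ for $R'=R+\ell-2g$. Indeed, if $R<d(a,y)\le R'$, take the point at distance $R-g$ from $a$ on a shortest path to $y$. A center within distance $g$ of this point lies in $B(a,R)$ and is within distance $\ell$ of $y$. After discarding tags outside $\Lambda_{R'}$, we reach state $R'$ in $O(1)$ rounds.

### 4.2 Analysis

**Proof of Theorem 1.2.** We first count slow steps. If $R_2$ is bad and $R_2\ge R_1/\gamma$, then $V(R_2)>\sqrt\lambda\,V(R_1)$. Since $V\le n$, the bad radii are covered by $O(1)$ intervals of the form $[x,x/\gamma]$.

A sequence of consecutive slow steps starts at $R\le2j^*\ell$. Each step starts in one of these intervals and at most doubles $R$. Hence $R=O(\ell)$ throughout the sequence. Each slow step adds at least $\ell/2$, so it multiplies $R$ by $1+\Omega(1)$. Each interval therefore accounts for $O(1)$ slow steps, and there are $O(1)$ in total.

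Now consider a fast step from $R$ to $R'$. For all but at most $j^*$ such steps, $j_{s'}$ has a constant value $j$ on $[R,R']$. That range then contributes at least

$$
\frac{\ln(2j(1-2\gamma))}{\ln(2j)}\ge\frac1{1+\delta}
$$

to $\Phi(s')$. The ranges do not overlap, so there are at most $(1+\delta)\Phi(s')+j^*$ fast steps. By Chernoff bounds and a union bound, all the load estimates hold together with probability $1-o(1)$. ∎

On cycles, the algorithm can be put in the narrower form of [10]. Forward the whole merged path in place of each record inside it. The history and the random string determine which records the path stands for, and the load does not increase. The initial neighborhoods can be formed from an edge list in $O(1)$ rounds. They can also be formed from the bare vertices of [10] when $\epsilon<1/3$, since then every pair of IDs can be brought together on some machine in one round.

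## A Omitted Proofs

**Proof of Lemma 3.5.** Let $\alpha$ be the density of $Q$, so that $N\ge\alpha N\ge100ks^*$. Expose the first $r=\lceil N/(10k)\rceil\le N/(8k)$ rows in order. Give value $y$ in coordinate $\ell$ the weight

$$
|\{x\in Q:x_\ell=y\}|/N^{k-1}\in[0,1].
$$

The weights in each coordinate sum to $\alpha N$, so the weight used by the $r$ rows in one coordinate has mean at most $\alpha N/(8k)$. By a Chernoff bound, it exceeds $\alpha N/(2k)$ with probability at most $\exp(-s^*)$.

While no coordinate has exceeded this amount, at least half of $Q$ avoids all used values. The next row then lies in $Q$ with conditional probability at least $\alpha/2$. So the probability that fewer than $s^*$ rows lie in $Q$ is at most

$$
k\exp(-s^*)+\Pr[\mathrm{Bin}(r,\alpha/2)<s^*].
$$

The binomial variable has mean at least $5s^*$, so the last term is at most $\exp(-s^*)$. ∎

**Proof of Corollary 1.3.** We apply both theorems with a small fixed $\delta$, and then let $\delta\to0$.

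*Part 1.* Here $V(r)=\Theta(r^d)$ up to the diameter. Substituting $r^d=n^{1-\sigma-x}$ and using dominated convergence gives

$$
\Phi(n^\sigma)=(1+o(1))\,\tfrac1d\,c(\mu,\sigma)\log_2n .
$$

The claim follows because $c$ is continuous in $\sigma$.

*Part 2.* For $r\le\ln n/(\ln\ln n)^2$, the degree bound gives $V(r)=n^{o(1)}$. Since $\mu/(1-\sigma)$ is not an integer, $j_{sn^{\pm\delta}}(r)=\lfloor\mu/(1-\sigma)\rfloor$ on this range when $\delta$ is small. The remaining radii, up to the diameter, contribute $O(\log\log\log n)$ to $\Phi$.

*Part 3.* For the upper bound, run the algorithm designed for the $n$-cycle. All its radii are $o(n)$, so its analysis also applies to two $n/2$-cycles. Machine 1 ends with one cluster or two.

For the lower bound, note that both graphs are vertex-transitive and have the same schedule. Section 3 uses connectivity only to ensure that the schedule ends, so it applies to both. Consider an algorithm with at most $T$ rounds. Call a run *clean* if it has no overflow and its censored version has no defect. The proof of Theorem 1.1 with $b=0$ shows that, with probability $1-o(1)$, a run either overflows or is clean. A clean run equals its censored version.

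Couple the two inputs by labeling one cycle uniformly at random and rewiring two fixed opposite edges to obtain two cycles. Use the same random string in both runs.

In a clean run, machine 1 receives at most $sT$ records, each of diameter at most $\rho_T$. By (1) and (3), at most $sT\cdot V(2\rho_T)\le Tn^{1-\delta}$ vertices lie within distance $\rho_T$ of these records. Given the set of edges between IDs, the ID at any fixed position is uniform, by transitivity. So the probability that a run is clean and machine 1 receives a record within distance $\rho_T$ of one of the four rewired endpoints is $O(Tn^{-\delta})=o(1)$.

By Lemma 3.2, with probability $1-o(1)$, either one of the two runs overflows or machine 1 sees exactly the same data in both. In each case at least one run fails. But an algorithm with success probability $2/3$ succeeds in both runs with probability at least $1/3$. It therefore needs more than $T$ rounds, and (2) together with part 1 completes the proof. ∎
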